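# A converse to the sufficiency theorem for non-smooth, linear-state optimal control problems

Claude

*Autonomous unpublished manuscript*

This note concerns the following control program (Q):

$$\text{Maximize } \Lambda(x,u)\equiv\int_0^1\big(S(t,u(t))-f(t)\,\ell(t,x(t),u(t))\big)\,dt$$
$$\text{subject to } x\in W^{1,1}([0,1],\mathbb R^n),\quad u:[0,1]\to U\text{ measurable},\quad \dot x(t)=g(t,x(t),u(t))\text{ a.e.},$$

together with one of two side conditions:

- **(R)** $n=1$, the endpoints are free, and $x(t)\ge r(t)$ for all $t$;
- **(E)** $n$ is arbitrary, and $x(0)$ and $x(1)$ are prescribed.

We call $(g,\ell)$ the **model**. The **data** are the surplus $S$, the weight $f$, and the floor $r$ or the endpoints. A process $(x,u)$ is **admissible** if it meets the constraints and makes the integrand integrable.

Martimort and Stole (2014, 2022) study the model $g=u\in\mathbb R$, $\ell=x$ under (R), with the floor normalized to zero. They show that the first-order conditions imply global optimality even if $S(t,\cdot)$ is neither concave nor continuous, and they trace this to linearity in the state. Which other models have this property for all data? We answer the question for smooth models that satisfy a completeness and an accessibility hypothesis. The property holds exactly when, after a change of the state variable, the velocity does not depend on the state and the state enters the cost through a separate convex term.

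Our assumptions on the data follow theirs. The surplus $S$ is real-valued, $\mathcal L\times\mathcal B$-measurable, upper semi-continuous in $u$ and bounded above. The weight $f$ is measurable, positive and bounded. The floor $r$ is Lipschitz.

As for the model, $U$ is a separable metric space. The functions $g$ and $\ell$ are $C^\infty$ in $(t,x)$, and they and these derivatives are continuous in $(t,x,u)$. Under (R) we require $\ell_x>0$. Write $D_v=\partial_t+g(t,x,v)\cdot\partial_x$ for $v\in U$. We maintain two hypotheses.

*(H1) Completeness.* For each $v\in U$, every solution of $\dot x=g(t,x,v)$ extends to $[0,1]$.

*(H2) Strong accessibility.* Let $\mathcal I$ be the smallest vector space of vector fields that contains the differences $D_v-D_{v'}$ and is closed under Lie brackets with every $D_v$. At each $(t,x)$, the values of $\mathcal I$ span $\mathbb R^n$.

For $n=1$, H2 holds whenever $g(t,x,\cdot)$ is non-constant for each $(t,x)$.

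Let $H(t,x,v,p)\equiv p\,g(t,x,v)-f(t)\ell(t,x,v)$, where $p$ is a row vector. An admissible process $(\bar x,\bar u)$ is an **extremal** if there are a function $p$ and a finite non-negative measure $\mu$ such that

$$p(t)=p(0)-\int_0^tH_x(s,\bar x(s),\bar u(s),p(s))\,ds-\mu([0,t)),\tag{1}$$

$$\bar u(t)\in\arg\max_{v\in U}\ S(t,v)+H(t,\bar x(t),v,p(t))\quad\text{a.e.}\tag{2}$$

Under (E) we require $\mu=0$, and under (R) we require

$$\int_{[0,1]}(\bar x-r)\,d\mu=0,\qquad p(0)=0,\qquad p(1)=\mu(\{1\}).\tag{3}$$

When $g=u$, $\ell=x$, $r=0$ and $\int_0^1 f=1$, these are the conditions of Martimort and Stole.

An extremal is a **spurious maximizer** if it is not a solution of (Q), although for some $\delta>0$ it is strictly better than every other admissible process with $\|x-\bar x\|_\infty\le\delta$.

Finally, the model is **reducible** if there is a smooth map $\varphi(t,x)$, with each $\varphi(t,\cdot)$ a diffeomorphism of $\mathbb R^n$, such that

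$$\varphi_t(t,x)+\varphi_x(t,x)\,g(t,x,v)=b(t,v),\tag{4}$$

$$\ell(t,x,v)=c(t,\varphi(t,x))+d(t,v),\qquad c(t,\cdot)\text{ convex},\tag{5}$$

for some functions $b,c,d$. Identity (4) says that $y=\varphi(t,x)$ obeys $\dot y=b(t,u)$.

**Theorem 1.** *Assume H1 and H2, and fix either side condition. The following are equivalent.*

*(a) For all data, every extremal is a solution of (Q).*

*(b) There are no data for which (Q) has a spurious maximizer.*

*(c) The model is reducible.*

*Furthermore, under (E) a map $\varphi$ satisfying (4) exists as soon as (b) holds for one fixed weight $f$. If either this condition or (b) holds, and $g$ does not depend on $t$, then a time-independent diffeomorphism of $\mathbb R^n$ turns the dynamics into $\dot y=Ay+b_0(u)$ with $A$ a constant matrix.*

In screening, reducibility has a familiar meaning. Let $U$ be a non-degenerate interval of qualities, and let type $t$ obtain utility $V(t,v,w)$ from quality $v$ at price $w$. Assume that $V$ is smooth, that $V_w<0$, and that $V(t,v,\cdot)$ maps $\mathbb R$ onto $\mathbb R$. Let $P(t,x,v)$ be the price that leaves utility $x$. For a seller with cost $C(t,v)$, the program with local incentive constraints is (Q) under (R), with

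$$g(t,x,v)=V_t(t,v,P(t,x,v)),\qquad \ell=-P,\qquad S=-fC.$$

There are **no income effects** if $V(t,v,w)=W(t,a(t,v)-w)$ for some functions $a$ and $W$.

**Theorem 2.** *In this screening model, assume single crossing: $g(t,x,\cdot)$ is strictly increasing. Then every extremal is a solution, for all data, if and only if there are no income effects.*

*If there are income effects, then for some type-dependent cost, type density and floor, a two-item menu is a spurious maximizer and adding a third item strictly raises profit. Both menus are fully incentive compatible and meet the participation constraint.*

**Remarks:**

- The implication (c) $\Rightarrow$ (a) is the classical sufficiency argument, carried through $\varphi$. See Mangasarian (1966), Lee and Markus (1967) and Arrow and Kurz (1970), and, for participation constraints, Jullien (2000) and Martimort and Stole (2014, 2022). Our contribution is (b) $\Rightarrow$ (c). It shows that in an irreducible model no necessary condition for local optimality, of any order, can be sufficient for all data.

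- The closest converses that we know are of two kinds. Invexity results, such as de Oliveira and Silva (2016), characterize sufficiency for one given problem through a generalized convexity condition. They do not determine the form of the dynamics. McCann and Zhang (2019), following Figalli, Kim and McCann (2011), characterize concavity of the seller's problem in the agent's utility. Concavity excludes spurious maximizers, but it depends on the variable used. Theorem 1 starts from the absence of spurious maximizers and constructs the variable.

- Linearization by means of commuting vector fields is due to Krener (1973); for global versions see Dayawansa, Boothby and Elliott (1985). Those results assume the bracket relations, whereas we derive them from optimality. The idea that optimality can force brackets to vanish when the Hamiltonian is flat in the control goes back to Goh (1966). Second-order variations of switching times appear in Agrachev and Gamkrelidze (1990).

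- Linearizability by feedback is not enough. For the pendulum $\dot x_1=x_2$, $\dot x_2=u-\sin x_1$, bracketing $\partial_{x_2}$ repeatedly with the drift gives, up to sign, $\partial_{x_1}$ and $\cos x_1\,\partial_{x_2}$. These do not commute, as they would for a linear system. Under (E) the pendulum therefore has a spurious maximizer for some surplus and endpoints, whatever $\ell$ and $f$ may be.

- The failure of (a) does not depend on discontinuities in $S(t,\cdot)$. If $U\subseteq\mathbb R^m$ is convex and $g$ and $\ell$ are affine in $u$, replace the penalty $\kappa$ in the proof of Lemma 2 by $\varepsilon|v-\bar u(t)|^2$. Every irreducible model of this kind then has a non-optimal extremal with $S(t,\cdot)$ quadratic and strictly concave.

- The range of the data matters. We use surpluses that depend on $t$, and we make no claim for narrower classes. The weight must vary to obtain (5), as $g=u$, $\ell=xu$, $f\equiv1$ shows under (E). Under (R), the floor varies so that the adjoint can take either sign. Suppose instead that $x(0)$ is fixed, $x(1)$ is free and there is no floor. The model $g=a(x)+u$, $\ell=x$ then has $p\le0$, and Arrow's theorem applies for every convex $a$. Yet this model is reducible only if $a$ is affine.

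## Proof of Theorem 1:

**Overview.** Clearly (a) implies (b). To show that (b) implies (c), we choose $S$ so that the maximand in (2) is nearly flat on finitely many controls. Condition (b) then becomes an inequality between any two step processes that agree near both endpoints. The inequality is affine in the adjoint, so it contains an identity. Applying that identity to two interlaced variations of switching times shows that certain vector fields commute, and these fields supply $\varphi$. The remaining inequality gives (5). We then prove that (c) implies (a), and finish with the time-independent case.

**Step controls and changes of variable.** We write $[X,Y]=DY\,X-DX\,Y$, and $T_*X$ for the image of a vector field under a diffeomorphism $T$.

A **step control** takes values $v_0,\dots,v_N$ in succession, with switches at interior times $t_1<\dots<t_N$. By H1, its flow $\Phi_{s,t}$ from time $s$ to time $t$ is a diffeomorphism of $\mathbb R^n$. For a step process ending at time $\tau$, define the vector fields

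$$k_i\equiv(\Phi_{t_i,\tau})_*\big[g(t_i,\cdot,v_{i-1})-g(t_i,\cdot,v_i)\big].$$

The final state is a smooth function of the switching times, and its derivative with respect to $t_i$ is the **switching vector** $k_i(x(\tau))$. The process is **regular** if its switching vectors span $\mathbb R^n$. They continue to span when the process is prolonged, because the linearized flow is invertible.

The following fact is standard (Sussmann and Jurdjevic (1972)). We include the argument of Krener (1974).

**Lemma 1.** *On any non-degenerate interval $[\alpha,\beta]\subseteq[0,1]$ there is a regular step process with any prescribed initial state, and one with any prescribed final state.*

*Proof of Lemma 1:* Consider step processes that start at the given state and end at some $\tau<\beta$. Choose one whose switching vectors have the largest possible rank, $k$. Vary $\tau$ and $k$ switching times with independent vectors. The point $(\tau,x(\tau))$ then sweeps out, locally, a submanifold $\mathcal N$ of dimension $k+1$.

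The field $D_{v_N}$ is tangent to $\mathcal N$. If some $D_v$ were not tangent at a point of $\mathcal N$, a further switch to $v$ at that point would raise the rank. Hence every $D_v$, and so every field in $\mathcal I$, is tangent to $\mathcal N$. Fields in $\mathcal I$ have no $t$-component, so H2 gives $k=n$. Prolong the process to $\beta$. The second claim follows by reversing time. $\square$

We also record how the adjoint transforms when (4) holds. Let $J(t)=\varphi_x(t,\bar x(t))$. Differentiating (4) in $x$ gives $\dot J=-Jg_x$ along the process. If $p$ satisfies (1), then $\pi\equiv pJ^{-1}$ therefore satisfies

$$d\pi=(f\ell_x\,dt-d\mu)\,J^{-1},\qquad p\,[g(t,\bar x,v)-g(t,\bar x,\bar u)]=\pi\,[b(t,v)-b(t,\bar u)].\tag{6}$$

**Necessity.** A **pair** consists of two step processes $(\bar x,\bar u)$ and $(x,u)$ on $[0,1]$ whose states and controls agree outside some interval $I=[\alpha,\beta]\subset(0,1)$. Take a pair, a weight $f$, and any solution on $I$ of $\dot p=-H_x(t,\bar x,\bar u,p)$. Suppressing the arguments $t$ and $p(t)$, define the **gain**

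$$G\equiv\int_I\big\{H(x,u)-H(\bar x,u)-H_x(\bar x,\bar u)(x-\bar x)\big\}\,dt.\tag{7}$$

Since $x=\bar x$ at both ends of $I$, integration by parts gives

$$G=-\int_I\big\{p\,[g(\bar x,u)-g(\bar x,\bar u)]+f\,[\ell(x,u)-\ell(\bar x,u)]\big\}\,dt.\tag{8}$$

**Lemma 2.** *If $G>0$, there are data for which $(\bar x,\bar u)$ is a spurious maximizer and $(x,u)$ is admissible and strictly better. Under (E), the weight can be taken to be $f$ itself.*

*Proof of Lemma 2:* We first choose the side data. Under (E), prescribe the endpoints of $\bar x$ and extend $p$ to $[0,1]$ by its linear differential equation.

Under (R), set $r=\min\{x,\bar x\}$, replace $f$ outside $I$ by a large constant, and then extend $p$. With $\rho(t)=\exp\int_\alpha^tg_x(s,\bar x,\bar u)\,ds$ we have $(p\rho)'=f\ell_x\rho$. Because $\ell_x>0$, a large enough constant gives $p(0)<0<p(1)$. Let $\mu$ have mass $-p(0)$ at $0$ and mass $p(1)$ at $1$. Resetting $p$ to zero at the single point $t=0$ then yields (1) and (3). Below, $p$ denotes the continuous version.

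We next choose the surplus. Let $U_0$ be the finite set of values of $u$ and $\bar u$. Set $C_0=1+\|p\|_\infty+\|f\|_\infty$ and

$$K(v)\equiv1+\max\big\{(|g|+|\ell|+|g_x|+|\ell_x|)(t,\xi,v)\ :\ t\in[0,1],\ |\xi-\bar x(t)|\le1\big\}.$$

The function $K$ is continuous. For $0<\varepsilon<\min\{1,G\}$, define

$$S(t,v)\equiv-H(t,\bar x(t),v,p(t))-\kappa(t,v),\qquad
\kappa(t,v)\equiv\begin{cases}0,&v=\bar u(t),\\ \varepsilon,&v\in U_0\setminus\{\bar u(t)\},\\ C_0K(v),&v\notin U_0.\end{cases}$$

This surplus is measurable, upper semi-continuous in $v$ and bounded above. The maximand in (2) equals $-\kappa$, so $(\bar x,\bar u)$ is an extremal.

Let $(\tilde x,\tilde u)$ be admissible and put $z=\tilde x-\bar x$. The integrand of $\Lambda(\tilde x,\tilde u)$ equals $H(\tilde x,\tilde u)-H(\bar x,\tilde u)-\kappa(t,\tilde u)-p\dot{\tilde x}$. Integrating $p\dot z$ by parts, we obtain

$$\Lambda(\tilde x,\tilde u)-\Lambda(\bar x,\bar u)=\int_0^1\big\{H(\tilde x,\tilde u)-H(\bar x,\tilde u)-H_x(\bar x,\bar u)z-\kappa(t,\tilde u)\big\}\,dt-\big[pz\big]_0^1.\tag{9}$$

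For $(\tilde x,\tilde u)=(x,u)$ this is at least $G-\varepsilon>0$.

It remains to prove strict local optimality. Suppose $\|z\|_\infty\le\delta\le1$, and put

$$\omega\equiv\int_{\{\tilde u\ne\bar u\}}K(\tilde u(t))\,dt.$$

Where $\tilde u\notin U_0$, the integrand of $\Lambda(\tilde x,\tilde u)$ is at most $-K(\tilde u)$. Admissibility therefore gives $\omega<\infty$. In what follows, $C$ denotes constants independent of $\delta$ and of $(\tilde x,\tilde u)$.

We have $|\dot z|\le C|z|+CK(\tilde u)\mathbf 1_{\{\tilde u\neq\bar u\}}$, so Gronwall's inequality gives $\|z\|_\infty\le C(|z(0)|+\omega)$. Where $\tilde u=\bar u$, the integrand in (9) is at most $C|z|^2$. Elsewhere it is at most $(C\delta-\varepsilon')K(\tilde u)$, where $\varepsilon'=\varepsilon/\max_{U_0}K$. Hence

$$\Lambda(\tilde x,\tilde u)-\Lambda(\bar x,\bar u)\le(C\delta-\varepsilon')\,\omega+C\delta|z(0)|-\big[pz\big]_0^1.$$

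Under (E), $z(0)=z(1)=0$. Under (R), $z(0)$ and $z(1)$ are non-negative, so $-[pz]_0^1\le-|p(0)|\,|z(0)|$ with $p(0)\ne0$. For small $\delta$, the right side is therefore negative unless $\omega=0$ and $z(0)=0$, in which case the two processes coincide. $\square$

Now assume (b). By Lemma 2, $G\le0$ for every pair, weight and adjoint. We may add to $p$ any multiple of a solution of $\dot\eta=-\eta\,g_x(t,\bar x,\bar u)$. Expression (8) is affine in this multiple and is bounded above, so

$$\int_0^1\eta\,\big[g(t,\bar x,u)-g(t,\bar x,\bar u)\big]\,dt=0\quad\text{for every pair and every such }\eta.\tag{10}$$

Under (E), this step uses only one weight. We will deduce (4) from (10) alone.

Fix a reference value $u_*\in U$, and let $\Psi_t$ be the flow of the constant control $u_*$ from time $0$ to time $t$. In the variable $\zeta=\Psi_t^{-1}(x)$ the dynamics read $\dot\zeta=h(t,\zeta,u)$, where

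$$h(t,\cdot,v)\equiv(\Psi_t^{-1})_*\big[g(t,\cdot,v)-g(t,\cdot,u_*)\big].$$

**Lemma 3.** *If (10) holds, then $[h(s,\cdot,v),h(t,\cdot,v')]=0$ for all $s,t\in[0,1]$ and all $v,v'\in U$.*

*Proof of Lemma 3:* Take a regular step process $(\bar x,\bar u)$ on $[0,1]$, with flow $\Phi$, fields $k_1,\dots,k_N$ and final state $e$. For small $\theta\in\mathbb R^N$, let $(x^\theta,u^\theta)$ have the same initial state and the switching times $t_i+\theta_i$.

The curve $\xi(t)=\Phi_{t,1}(x^\theta(t))$ runs from $e$ to $x^\theta(1)$ and solves $\dot\xi=Y(t,\xi)$, where

$$Y(t,\cdot)\equiv(\Phi_{t,1})_*\big[g(t,\cdot,u^\theta(t))-g(t,\cdot,\bar u(t))\big].$$

This field vanishes except at times between $t_i$ and $t_i+\theta_i$. At those times it equals $\operatorname{sign}(\theta_i)\,k_i+O(|\theta|)$ in the $C^2$ norm near $e$. Expanding $Y(t,\xi(t))$ about $e$ gives

$$x^\theta(1)-e=\int_0^1Y(t,e)\,dt+q(\theta)+O(|\theta|^3),\tag{11}$$

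$$q(\theta)\equiv\sum_{i<j}\theta_i\theta_j\,Dk_j\,k_i+\frac12\sum_i\theta_i^2\,Dk_i\,k_i,$$

with all fields evaluated at $e$.

If $x^\theta(1)=e$, the two processes form a pair. The rows of $D\Phi_{t,1}(\bar x(t))$ solve the equation for $\eta$, so (10) says that the integral in (11) is zero. Thus $q(\theta)=O(|\theta|^3)$ on the set $\{\theta:x^\theta(1)=e\}$. By regularity, this set is a submanifold near $0$, with tangent space

$$Z=\Big\{\theta:\sum_i\theta_ik_i(e)=0\Big\}.$$

Hence $q$ vanishes on $Z$. For $\theta,\theta'\in Z$ with disjoint supports, the identity $q(\theta+\theta')-q(\theta)-q(\theta')=0$ becomes

$$\sum_j\theta_j'\,Dk_j\sum_{i<j}\theta_ik_i+\sum_j\theta_j\,Dk_j\sum_{i<j}\theta'_ik_i=0.\tag{12}$$

Now fix $0<s<t<1$, values $v,v'\in U$ and a point $\zeta\in\mathbb R^n$. We choose the process as follows. At times $\tau\in(s,t)$ the control is $u_*$ and the state is $\Psi_\tau(\zeta)$. The control is $v$ on a short interval before $s$, and $v'$ on a short interval after $t$. On the remaining initial and final intervals we attach regular processes, using Lemma 1.

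Then $s=t_l$ and $t=t_{l+1}$ for some $l$. The vectors $k_i(e)$ with $i<l$ span $\mathbb R^n$, and so do those with $i>l+1$. We can therefore choose two interlaced elements of $Z$:

$$\theta\ \text{ supported on }\{i<l\}\cup\{l+1\},\quad\theta_{l+1}=1;\qquad\theta'\ \text{ supported on }\{l\}\cup\{i>l+1\},\quad\theta'_l=1.$$

In the first term of (12), the inner sum is $-k_{l+1}$ for $j=l$ and zero for $j>l+1$. In the second term, it is zero for $j<l$ and $k_l$ for $j=l+1$. So (12) reduces to

$$[k_l,k_{l+1}](e)=0.$$

The diffeomorphism $T=\Phi_{t,1}\circ\Psi_t$ satisfies $T(\zeta)=e$, $k_l=T_*h(s,\cdot,v)$ and $k_{l+1}=-T_*h(t,\cdot,v')$. The required bracket therefore vanishes at $\zeta$. The remaining values of $s$ and $t$ follow by antisymmetry and continuity. $\square$

**Lemma 4.** *If the fields $h(t,\cdot,v)$ all commute, there is a diffeomorphism $\psi$ of $\mathbb R^n$ that carries each of them to a constant field $b(t,v)$. These constants span $\mathbb R^n$, and $\varphi(t,x)\equiv\psi(\Psi_t^{-1}(x))$ satisfies (4).*

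*Proof of Lemma 4:* Let $\mathfrak h$ be the real span of the fields $h(t,\cdot,v)$. In the variables $(t,\zeta)$ we have $D_v=\partial_t+h(t,\cdot,v)$. Differentiating the commutation relations in time shows that $\mathcal I$ lies in the span of the fields $\partial_t^jh(\cdot,\cdot,v)$, $j\ge0$. The values of these fields at $(t,\zeta)$ lie in the subspace $\{X(\zeta):X\in\mathfrak h\}$. By H2, that subspace is $\mathbb R^n$ for every $\zeta$.

Near any point, then, $\mathfrak h$ contains a commuting frame. Each $X\in\mathfrak h$ commutes with this frame and so has locally constant coefficients in it. The zero set of $X$ is thus open and closed. It follows that evaluation at any point is an isomorphism from $\mathfrak h$ to $\mathbb R^n$, and that a basis $X_1,\dots,X_n$ of $\mathfrak h$ is a global commuting frame.

The dual one-forms are closed, hence exact. Their primitives form a local diffeomorphism $\psi:\mathbb R^n\to\mathbb R^n$ that carries $X_i$ to the $i$-th coordinate field. In particular, $D\psi(\zeta)\,h(t,\zeta,v)=b(t,v)$ does not depend on $\zeta$, and these vectors span $\mathbb R^n$.

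It remains to show that $\psi$ is bijective. Take a regular step process on $[0,1]$, move its switching times by $\theta$, and let $T_\theta$ be the flow of $\dot\zeta=h(t,\zeta,u^\theta)$ over $[0,1]$. By H1, $T_\theta$ is a diffeomorphism of $\mathbb R^n$, and

$$\psi\circ T_\theta=\psi+B(\theta),\qquad B(\theta)\equiv\int_0^1b(t,u^\theta(t))\,dt.$$

Regularity implies that $B$ has rank $n$ at $0$. So on a ball about the origin there is a smooth map $\theta(z)$ with $\theta(0)=0$ and $B(\theta(z))=B(0)+z$. The maps $R_z=T_{\theta(z)}\circ T_0^{-1}$ satisfy $R_0=\mathrm{id}$ and $\psi\circ R_z=\psi+z$.

For every $\zeta$, the curve $s\mapsto R_{sz}(\zeta)$, $|s|\le1$, is therefore an integral curve of $\sum_iz_iX_i$. The time of existence does not depend on $\zeta$, so the $X_i$ are complete. Their flows define an action $(z,\zeta)\mapsto z\cdot\zeta$ of $\mathbb R^n$ with $\psi(z\cdot\zeta)=\psi(\zeta)+z$. The orbits are open, so there is only one. Thus $z\mapsto z\cdot0$ is onto, and $\psi(z\cdot 0)=\psi(0)+z$ shows that $\psi$ is bijective. $\square$

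We turn to (5). Define $L$ by $L(t,\varphi(t,x),v)=\ell(t,x,v)$. For a pair, write $y=\varphi(t,x)$ and $\bar y=\varphi(t,\bar x)$. By (6), (8) and an integration by parts, the inequality $G\le0$ reads

$$\int_If\,\big\{L(t,y,u)-L(t,\bar y,u)-L_y(t,\bar y,\bar u)(y-\bar y)\big\}\,dt\ge0.$$

Since $f$ is arbitrary, the expression in braces is non-negative at each of its points of continuity.

Fix $t_0\in(0,1)$ and non-degenerate closed intervals $I_-\subset(0,t_0)$ and $I_+\subset(t_0,1)$. By Lemma 1 and (4), there are step controls on $I_\pm$ and a number $\gamma>0$ such that moving their switching times changes $\int_{I_\pm}b(t,u)\,dt$ by any desired vector of norm less than $2\gamma$.

Take any $v,\bar v\in U$, $y_0\in\mathbb R^n$ and $|z|<\gamma$. Choose an interval $I_0$ centered at $t_0$, disjoint from $I_\pm$, on which $\int_{I_0}|b(t,v)-b(t,\bar v)|\,dt<\gamma$. Let $\bar u$ equal the chosen controls on $I_\pm$, $\bar v$ on $I_0$, and $u_*$ elsewhere. Choose the initial state so that $\bar y(t_0)=y_0$.

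Obtain $u$, with the same initial state, by replacing $\bar v$ with $v$ on $I_0$ and moving the switches in $I_\pm$. We move those in $I_-$ so that $y(t_0)=y_0+z$, and those in $I_+$ so that $y(1)=\bar y(1)$. The result is a pair, and therefore

$$L(t_0,y_0+z,v)-L(t_0,y_0,v)\ge L_y(t_0,y_0,\bar v)\,z\qquad\text{for all }|z|<\gamma.$$

At first order in $z$, this gives $L_y(t_0,y_0,v)=L_y(t_0,y_0,\bar v)$. At second order, it shows that $L_{yy}(t_0,y_0,v)$ is positive semi-definite. Both conclusions extend by continuity to $t_0\in\{0,1\}$. So (5) holds with $c(t,y)=L(t,y,u_*)$, and (b) implies (c).

**Sufficiency.** Assume (c). Let $(\bar x,\bar u)$ be an extremal and let $(x,u)$ be admissible. Put $y=\varphi(t,x)$, $\bar y=\varphi(t,\bar x)$ and $z=y-\bar y$. By (2), (5) and (6), $\bar u(t)$ maximizes $S(t,v)-f(t)d(t,v)+\pi(t)b(t,v)$ for a.e. $t$. Together with the convexity of $c$, this gives

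$$\Lambda(x,u)-\Lambda(\bar x,\bar u)\le-\int_0^1\big(\pi\dot z+f\,c_y(t,\bar y)\,z\big)\,dt.$$

Let $d\nu=J^{-1}d\mu$ under (R), and $\nu=0$ under (E). By (6),

$$\pi(t)=\pi(0)+\int_0^tf\,c_y\,ds-\nu([0,t)).$$

Fubini's theorem then yields

$$\int_0^1(\pi\dot z+f\,c_y\,z)\,dt=\big(\pi(1)-\nu(\{1\})\big)z(1)-\pi(0)z(0)+\int_{[0,1]}z\,d\nu.$$

Under (E), all three terms vanish. Under (R), the first two vanish by (3). Moreover $x\ge r=\bar x$ holds $\mu$-a.e., and $\varphi(t,\cdot)$ is monotone, so $J^{-1}z\ge0$ holds $\mu$-a.e. The third term is thus non-negative. In both cases $\Lambda(x,u)\le\Lambda(\bar x,\bar u)$, which is (a).

**Time-independent dynamics.** Either hypothesis in the last part of the theorem gives (10), so Lemmas 3 and 4 apply. Suppose that $g$ does not depend on $t$, and write $g_*=g(\cdot,u_*)$. The definition of $h$ gives

$$\partial_th(t,\cdot,v)=[g_*,h(t,\cdot,v)].$$

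In the coordinate $y=\psi(x)$, this reads $b_t(t,v)=-Dg_*(y)\,b(t,v)$ for all $y$. The vectors $b(t,v)$ span $\mathbb R^n$, so $Dg_*$ is a constant matrix $A$. Since $g(\cdot,v)=g_*+h(0,\cdot,v)$, the dynamics in this coordinate are $\dot y=Ay+g_*(0)+b(0,u)$. $\square$

## Proof of Theorem 2:

The solutions of $\dot x=g(t,x,v)$ are the curves $t\mapsto V(t,v,w)$ with $w$ constant, so H1 holds. Single crossing gives H2, and $\ell_x=-1/V_w>0$.

**No income effects.** The absence of income effects is equivalent to $P_x$ being independent of $v$, that is, to

$$P(t,x,v)=a(t,v)-\varphi(t,x)$$

with $a$ and $\varphi$ smooth. Each $\varphi(t,\cdot)$ is then an increasing diffeomorphism of $\mathbb R$. Differentiating $V(t,v,P)=x$ gives $g=-P_t/P_x$. Hence $\varphi_t+\varphi_xg=a_t(t,v)$ and $\ell=\varphi-a$. The model is reducible, and Theorem 1 applies.

**Income effects.** Otherwise $\ell_x(t_0,x_0,\cdot)$ is non-constant for some $t_0\in(0,1)$ and some $x_0$. By continuity, there are qualities $v_0<v_1<v_2$ and an index $j\in\{0,2\}$ such that

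$$\gamma\equiv\ell_x(t_0,x_0,v_j)-\ell_x(t_0,x_0,v_1)>0.$$

Set $w_i=P(t_0,x_0,v_i)$. By single crossing, the utility curves of two items of different quality meet at most once, and the higher quality has the strictly larger slope there.

Let $(\bar x,\bar u)$ be the utility and the choice induced by the menu $\{(v_0,w_0),(v_2,w_2)\}$. Types below $t_0$ choose $v_0$, and types above $t_0$ choose $v_2$. Let $(x,u)$ result from adding the item $(v_1,w_1-\sigma)$, with $\sigma>0$ small.

By the implicit function theorem, the new item is chosen on an interval $[\alpha,\beta]$, where $t_0-\alpha$ and $\beta-t_0$ are positive and of exact order $\sigma$. The two processes form a pair. The difference $z=x-\bar x$ is non-negative and $O(\sigma)$. Its integral over each of $[\alpha,t_0]$ and $[t_0,\beta]$ is of exact order $\sigma^2$.

Let $I_j$ be the one of these two intervals on which $\bar u=v_j$. Take $f=1$ on $I_j$ and $f=\sigma$ elsewhere. Choose the adjoint with $p(\alpha)=0$, so that $p=O(\sigma)$ on $[\alpha,\beta]$. The integrand in (7) is then $\gamma z+O(\sigma^2)$ on $I_j$ and $O(\sigma^2)$ on the rest of $[\alpha,\beta]$. For small $\sigma$,

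$$G=\gamma\int_{I_j}z\,dt+O(\sigma^3)>0.$$

Lemma 2 now supplies data, with floor $r=\bar x$, for which the two-item menu is a spurious maximizer and the three-item menu is strictly better. Multiplying $S$, $f$, $p$ and $\mu$ by a common constant makes $f$ a probability density, and the cost is $C=-S/f$. Both processes arise from the agent's free choice within a menu, so both are fully incentive compatible. $\square$

## References

Agrachev, A. A. and R. V. Gamkrelidze (1990), "Symplectic geometry for optimal control," in H. J. Sussmann (ed.), *Nonlinear Controllability and Optimal Control*, Dekker.

Arrow, K. J. and M. Kurz (1970), *Public Investment, the Rate of Return, and Optimal Fiscal Policy*, Johns Hopkins Press.

Dayawansa, W., W. M. Boothby and D. L. Elliott (1985), "Global state and feedback equivalence of nonlinear systems," *Systems & Control Letters* 6.

de Oliveira, V. A. and G. N. Silva (2016), "On sufficient optimality conditions for multiobjective control problems," *Journal of Global Optimization* 64.

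Figalli, A., Y.-H. Kim and R. J. McCann (2011), "When is multidimensional screening a convex program?" *Journal of Economic Theory* 146.

Goh, B. S. (1966), "Necessary conditions for singular extremals involving multiple control variables," *SIAM Journal on Control* 4.

Jullien, B. (2000), "Participation constraints in adverse selection models," *Journal of Economic Theory* 93.

Krener, A. J. (1973), "On the equivalence of control systems and the linearization of nonlinear systems," *SIAM Journal on Control* 11.

Krener, A. J. (1974), "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM Journal on Control* 12.

Lee, E. B. and L. Markus (1967), *Foundations of Optimal Control Theory*, Wiley.

Mangasarian, O. L. (1966), "Sufficient conditions for the optimal control of nonlinear systems," *SIAM Journal on Control* 4.

Martimort, D. and L. A. Stole (2014), "Necessary and sufficient conditions for non-smooth, linear-state optimal control problems," manuscript.

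Martimort, D. and L. A. Stole (2022), "Participation constraints in discontinuous adverse selection models," *Theoretical Economics* 17.

McCann, R. J. and K. S. Zhang (2019), "On concavity of the monopolist's problem facing consumers with nonlinear price preferences," *Communications on Pure and Applied Mathematics* 72.

Sussmann, H. J. and V. Jurdjevic (1972), "Controllability of nonlinear systems," *Journal of Differential Equations* 12.
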